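\documentclass[sigconf,nonacm]{acmart}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}[mydef]{Theorem}
\newtheorem{mylem}[mydef]{Lemma}
\newtheorem{mypro}[mydef]{Proposition}
\newtheorem{mycor}[mydef]{Corollary}
\newtheorem{myexa}[mydef]{Example}
\newcommand{\Rx}{\mathbb{R}[\bar{x}]}
\begin{document}
\title{How Many Terms Can a Block SOS Decomposable Polynomial Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A support is block SOS decomposable if the semidefinite program that tests for sums of squares (SOS) with this support can be split into diagonal blocks, for all coefficients at once. Li and Xia proved that such a support must miss at least one monomial, and deduced that block SOS decomposable polynomials have measure zero. We ask how many monomials must be missing. For degree $2k$ and $n$ variables, this number $\delta(n,k)$ is the codimension of the set of block SOS decomposable polynomials. Let $N=\binom{n+k}{k}$ be the order of the Gram matrix. We prove $\delta(n,k)\ge N/2$ and $\delta(n,k)\ge N-O_k(1)$. The usual source of blocks, a sign symmetry, costs order $n^{2k-1}$ monomials, and we show that this is far from optimal. As $n\to\infty$, we have $\delta(n,k)\sim N$ for odd $k$, and $\delta(n,k)=\Theta(N)$ for even $k\ge6$. Quartics are an exception: $\delta(n,2)\sim n^3/6$, so for them sign symmetry is asymptotically optimal. This determines the order of growth of $\delta$ in every degree except $8$.
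\end{abstract}
\maketitle

\section{Introduction}

Writing a polynomial as a sum of squares (SOS) is the standard way to certify that it is nonnegative. For a polynomial of degree $2k$ in $n$ variables, the Gram matrix method \cite{CLR} turns this into a semidefinite program (SDP) with a matrix of order $N=\binom{n+k}{k}$ and $D=\binom{n+2k}{2k}$ equations. Since $N$ grows quickly, solvers first inspect the support of the input and try to break the matrix into blocks \cite{Lof,DX,PP}.

Li and Xia \cite{LX} introduced a notion that covers every exact splitting of this kind, whatever algorithm finds it. They call a support \emph{block SOS decomposable} if one nontrivial block structure serves all SOS polynomials with that support. They proved that the full support is not block SOS decomposable. Hence the block SOS decomposable polynomials lie in the coordinate hyperplanes and have measure zero.

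That argument does not say whether one missing monomial can be enough, or whether half of them must go. We therefore study the least number $\delta(n,k)$ of monomials missing from a block SOS decomposable support. The theorem of \cite{LX} says that $\delta(n,k)\ge1$, and a sign symmetry gives $\delta(n,k)=O(n^{2k-1})$. We know of no other bounds in the literature. We prove that $\delta(n,k)\ge N/2$ for all $n,k\ge 1$, and that for fixed $k$ and $n\to\infty$,
\[
\delta(n,k)=\begin{cases}
n^k/k!+O(n^{k-1}) & \text{if $k$ is odd},\\
\Theta(n^k) & \text{if $k\ge6$ is even},\\
n^3/6+o(n^3) & \text{if $k=2$}.
\end{cases}
\]
So, outside degrees $4$ and $8$, the codimension has the order of $\sqrt D$. For $k=4$ we only show that the order lies between $n^4$ and $n^5$.

Section \ref{sec:def} defines $\delta$ and reviews earlier work. Section \ref{sec:row} shows, by a dimension count in the dual cone, that each row removed from the Gram matrix costs a term (Theorem \ref{thm:row}). Section \ref{sec:small} shows that only a small block can be split off a nearly full support (Theorem \ref{thm:small}) and derives the lower bounds (Theorem \ref{thm:lower}). Section \ref{sec:full} constructs matching supports (Theorems \ref{thm:odd} and \ref{thm:even}). Section \ref{sec:quartic} treats quartics (Theorem \ref{thm:quartic}), and Section \ref{sec:end} concludes.

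\section{Block SOS Decomposable Supports}\label{sec:def}

\subsection{Notations}

We homogenize and work with forms in $\bar x=(x_0,\dots,x_n)$, where $n,k\ge1$. Let $\Lambda(d)$ be the set of monomials of degree $d$, so that $\#\Lambda(k)=N$ and $\#\Lambda(2k)=D$. Supports are sets of monomials. In convex hulls, a monomial stands for its exponent vector.

For a set $Q$ of monomials, put $QQ=\{ab\mid a,b\in Q\}$. Let $\Rx_Q$ be the span of $Q$, and let $\Sigma(Q)$ be the cone of sums of squares of elements of $\Rx_Q$. A linear functional $y$ is \emph{PSD on $Q$} if the matrix $(y(ab))_{a,b\in Q}$ is positive semidefinite. Equivalently, $y\ge0$ on $\Sigma(Q)$.

Throughout, $T\subseteq\Lambda(2k)$ is the support of some nonzero SOS form, and
\[
M=\Lambda(2k)\setminus T,\qquad K_T=\Rx_T\cap\Sigma(\Lambda(k)).
\]
Implied constants depend only on $k$ unless we say otherwise.

\subsection{Main concept}

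\begin{mydef}[\cite{LX}]
Pairwise disjoint sets $Q_1,\dots,Q_m\subseteq\Lambda(k)$ form a \emph{block SOS support} of $T$ if every SOS form with support $T$ lies in $\sum_i\Sigma(Q_i)$. It is \emph{proper} if the $Q_i$ are nonempty and no single $\Sigma(Q_i)$ contains all these forms. If a proper one exists, then $T$ and the forms with support $T$ are \emph{block SOS decomposable}.
\end{mydef}

By \cite[Section 3]{LX}, the cone $\sum_i\Sigma(Q_i)$ is closed for any finite family of subsets of $\Lambda(k)$, disjoint or not. The SOS forms with support exactly $T$ are dense in $K_T$. So the two conditions of the definition read
\[
K_T\subseteq\sum_i\Sigma(Q_i),\qquad K_T\not\subseteq\Sigma(Q_i)\ \text{ for each } i .
\]

\begin{mydef}
Let $\delta(n,k)$ be the minimum of $\#M$ over all block SOS decomposable $T\subseteq\Lambda(2k)$.
\end{mydef}

Lemma \ref{lem:active}(1) below implies $\dim K_T=\#T$. Hence the set of block SOS decomposable SOS forms has dimension $D-\delta(n,k)$.

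\begin{myexa}\label{ex:sign}
The set $T$ of monomials of even degree in $x_0$ is block SOS decomposable. Here $\#M\le D/2$ and
\[
\#M=\frac{n^{2k-1}}{(2k-1)!}+O(n^{2k-2}).
\]
Every nontrivial sign symmetry requires $\#M=\Omega(n^{2k-1})$.
\end{myexa}
\begin{proof}
Split $\Lambda(k)$ by the parity of the degree in $x_0$. Averaging an SOS decomposition over $x_0\mapsto\pm x_0$ shows that the two classes form a block SOS support. It is proper because every square $a^2$ of a monomial lies in $K_T$, and $a^2\in\Sigma(Q)$ only if $a\in Q$. The map $m\mapsto mx_1/x_0$ injects $M$ into $T$, and the main term of $\#M$ counts the monomials linear in $x_0$.

If a sign change negates $x_i$ and fixes $x_j$, then it negates one of $mx_i$ and $mx_j$ for each $m\in\Lambda(2k-1)$. This gives the last claim.
\end{proof}

\subsection{Related work}

Sign symmetry reduction is due to L\"ofberg \cite{Lof} and is a special case of the symmetry reduction of \cite{GP}. Split polynomials \cite{DX} and minimal coordinate projections \cite{PP} also produce block SOS supports \cite{LX}. Term sparsity methods \cite{WLX,WML} produce blocks that refine those given by sign symmetries, but need not be exact. All these works give ways to find blocks. They do not bound how dense a decomposable support can be.

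For the full support, Averkov \cite{Av} proved more than indecomposability: the SOS cone has no semidefinite representation whose blocks all have order less than $N$. At the other extreme, Averkov and Scheiderer \cite{AS} obtain small overlapping blocks for univariate polynomials with few terms that are nonnegative on a half-line. Sums of squares of polynomials with few terms are studied in \cite{GKS,GR}.

We use two ideas of Reznick. The first is his theorem that if $f=\sum_j q_j^2$, then every $q_j$ is supported in half the Newton polytope of $f$ \cite{Re78}. The second is the midpoint argument behind his mediated sets \cite{Re89}, which reappears in Lemmas \ref{lem:active} and \ref{lem:vectors}. The use of kernels of moment matrices to study the boundary of the SOS cone is also standard; see \cite{Bl}.

\section{Each Row Saved Costs a Term}\label{sec:row}

Call $a\in\Lambda(k)$ \emph{active} if $f-a^2$ is SOS for some $f\in K_T$. Let $A$ be the set of active monomials.

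\begin{mylem}\label{lem:active}
\begin{enumerate}
\item Every SOS decomposition of a form in $K_T$ uses only monomials of $A$. In particular $T\subseteq AA$. Moreover, $K_T$ contains an interior point of $\Sigma(A)\subseteq\Rx_{AA}$.
\item If $a\in\Lambda(k)$ and $a^2\in AA$, then $a\in A$.
\item If $a\in A$ and $a^2\notin T$, then $a^2=bc$ for distinct $b,c\in A$.
\item Every linear functional on $\Rx_T$ that is nonnegative on $K_T$ extends to a functional on $\Rx_{AA}$ that is PSD on $A$.
\end{enumerate}
\end{mylem}
\begin{proof}
Let $U$ be the set of forms $q$ of degree $k$ such that $f-q^2$ is SOS for some $f\in K_T$. The identity $(q+q')^2+(q-q')^2=2q^2+2q'^2$ shows that $U$ is a vector space. It is invariant under scaling the variables, because $K_T$ is. So it is spanned by monomials, and $U=\Rx_A$.

For each $a\in A$ choose $f_a\in K_T$ with $f_a-a^2$ SOS. Then $f_0=\sum_a f_a$ has a positive definite Gram matrix $G$ indexed by $A$. The linear map from symmetric matrices onto $\Rx_{AA}$ is open, so $f_0$ is interior to $\Sigma(A)$. This proves (1).

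If $a^2=bc$ with $b,c\in A$, then $(b+c)^2=(b-c)^2+4a^2$, so $a\in U$. This proves (2). In (3), the coefficient of $a^2$ in $f_0$ is $\sum_{bc=a^2}G_{bc}=0$, while $G_{aa}>0$. Finally, $K_T=\Rx_T\cap\Sigma(A)$, and $\Rx_T$ meets the interior of $\Sigma(A)$. So (4) is the usual extension theorem for positive functionals \cite[Corollary 16.4.2]{Ro}.
\end{proof}

In the next theorem the blocks may overlap.

\begin{mythm}\label{thm:row}
Let $Q_1,\dots,Q_m\subseteq\Lambda(k)$ satisfy
\[
K_T\subseteq\sum_{i\ge1}\Sigma(Q_i),\qquad K_T\not\subseteq\sum_{i\ge2}\Sigma(Q_i).
\]
Then $\#M\ge N-\#(Q_1\cap A)$.
\end{mythm}
\begin{proof}
By Lemma \ref{lem:active}(1) we may assume $Q_i\subseteq A$. Put $K=K_T$ and $K'=K\cap\sum_{i\ge2}\Sigma(Q_i)$. These are closed, pointed, semialgebraic cones with $K'\subsetneq K$. Their dual cones in $\Rx_T^*$ therefore satisfy $K^*\subsetneq K'^*$, and $K^*$ has interior points. Let
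\[
\Gamma=\partial K^*\cap\operatorname{int}K'^* .
\]
A segment from an interior point of $K^*$ to a point of $K'^*\setminus K^*$ meets $\Gamma$. So $\Gamma$ is a nonempty open subset of $\partial K^*$, and $\dim\Gamma=\#T-1$.

Take $p\in\Gamma$. Since $p\in\partial K^*$, there is a nonzero $f\in K$ with $p(f)=0$. Since $p\in\operatorname{int}K'^*$, we have $f\notin K'$. Write $f=\sum_if_i$ with $f_i\in\Sigma(Q_i)$. Then $f_1\neq0$, so $f-q^2\in\Sigma(A)$ for some nonzero $q\in\Rx_{Q_1}$.

Extend $p$ to a functional $y$ that is PSD on $A$. From $y(f)=0$ we get $y(q^2)=0$. By the Cauchy--Schwarz inequality, $y$ vanishes on $q\,\Rx_A$, a space of dimension $\#A$. Thus every $p\in\Gamma$ is the restriction of an element of
\[
Y=\bigcup_{0\ne q\in\Rx_{Q_1}}(q\,\Rx_A)^\perp\subseteq\Rx_{AA}^* .
\]
This is a union of linear spaces of dimension $\#(AA)-\#A$, parametrized by a projective space of dimension $\#Q_1-1$. Semialgebraic maps do not raise dimension \cite[Section 2.8]{BCR}. Hence
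\[
\#T-1\le(\#Q_1-1)+\#(AA)-\#A .
\]
By Lemma \ref{lem:active}(2), the squares of the $N-\#A$ inactive monomials lie outside $AA$. So $\#(AA)\le D-N+\#A$, and $\#T\le D-N+\#Q_1$.
\end{proof}

Applying the theorem to a minimal subfamily gives the following. If blocks of size at most $s$ serve all of $K_T$, then $T$ misses at least $N-s$ monomials. This also covers exact chordal decompositions, whose blocks overlap.

We call a partition $A=P\sqcup Q$ a \emph{splitting} of $T$ if $\{P,Q\}$ is a block SOS support of $T$ and $1\le\#Q\le\#P$.

\begin{mycor}\label{cor:split}
Every block SOS decomposable $T$ has a splitting with $\#M\ge N-\#Q$.
\end{mycor}
\begin{proof}
Take a proper block SOS support and intersect its blocks with $A$. Discard blocks until no further one can be omitted. At least two remain, and they are nonempty. Let $Q$ be a smallest one, put $P=A\setminus Q$, and apply Theorem \ref{thm:row} to the remaining blocks with $Q_1=Q$.
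\end{proof}

\section{Only a Small Block Can Be Split Off}\label{sec:small}

We rule out splittings by constructing functionals that are PSD on both blocks. The following lemma leads to the contradictions. Its point is that the norm bound holds even when $a^2\notin T$.

\begin{mylem}\label{lem:vectors}
Let $A=P\sqcup Q$ be a splitting. Let $y$ be a functional on forms of degree $2k$ that is PSD on $P$ and on $Q$, with $y(a^2)\le\beta$ for all $a\in\Lambda(k)$. Then there are vectors $v_a$ $(a\in A)$ in a Euclidean space such that
\begin{enumerate}
\item $\langle v_a,v_b\rangle$ depends only on the product $ab$;
\item $\langle v_a,v_b\rangle=y(ab)$ whenever $ab\in T$;
\item $|v_a|^2\le\beta$ for all $a\in A$.
\end{enumerate}
\end{mylem}
\begin{proof}
The functional $y$ is nonnegative on $K_T$. Extend its restriction to $\Rx_T$ by Lemma \ref{lem:active}(4), and take Gram vectors of the resulting moment matrix. This gives (1) and (2).

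Suppose that $\mu=\max_a|v_a|^2>\beta$. Among the monomials attaining $\mu$, let $a$ be a vertex of their convex hull. By (2), $a^2\notin T$. So $a^2=bc$ with distinct $b,c\in A$, and
\[
\mu=\langle v_b,v_c\rangle\le|v_b|\,|v_c|\le\mu .
\]
Thus $b$ and $c$ also attain $\mu$. But $a$ is their midpoint, a contradiction.
\end{proof}

Put $\beta_k=(2k-1)!!$ and $r=\beta_k^2+1$.

\begin{mylem}\label{lem:star}
Let $A=P\sqcup Q$ be a splitting and $a\in Q$. Let $b_1,\dots,b_r\in P$ be squarefree, and suppose that $a,b_1,\dots,b_r$ are pairwise coprime. Then the product of some two of these $r+1$ monomials lies in $M$.
\end{mylem}
\begin{proof}
Suppose that all these products lie in $T$. Let $g$ be integration against the standard Gaussian measure on $\mathbb R^{n+1}$. It vanishes on monomials that are not squares, and $g(c^2)\le\beta_k$ for $c\in\Lambda(k)$. The coefficients of a form $q=\sum_c q_cc$ of degree $k$ are also its coefficients of degree $k$ in the basis of products of monic Hermite polynomials. This basis is orthogonal and its norms are at least $1$. Hence $g(q^2)\ge\sum_cq_c^2$.

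Let $y$ agree with $g$ on all monomials, except that $y(ab_j)=1$ for $j=1,\dots,r$. The moment matrix of $y$ is that of $g$ plus the adjacency matrix of the graph on $\Lambda(k)$ that joins $c$ and $c'$ when $cc'$ is one of the $ab_j$.

A monomial $c\neq a$ of degree $k$ dividing $ab_j$ contains a variable of $b_j$. This determines $j$, so $c$ has at most one neighbour. The neighbours of $a$ are the $b_j$, which lie in the other block. So the graph induces a matching on $P$ and a matching on $Q$. The adjacency matrix of a matching has norm at most $1$, and therefore $y$ is PSD on both blocks.

Apply Lemma \ref{lem:vectors} with $\beta=\beta_k$. The vectors $v_{b_j}$ are pairwise orthogonal, and $\langle v_a,v_{b_j}\rangle=1$. Hence
\[
r=\Big\langle v_a,\sum_jv_{b_j}\Big\rangle\le\sqrt{\beta_k}\,\sqrt{r\beta_k},
\]
which contradicts $r>\beta_k^2$.
\end{proof}

\begin{mythm}\label{thm:small}
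For each $k$ there is $\gamma_k>0$ such that, for all $n$, every splitting satisfies $\#M\ge\gamma_k\,N\,\#Q$.
\end{mythm}
\begin{proof}
First, $M\neq\emptyset$. Otherwise $K_T$ contains $a^2$ for every $a\in\Lambda(k)$, so $Q$ cannot be omitted, and Theorem \ref{thm:row} gives $\#Q\ge N$, which is false. Also $N\,\#Q=O(n^{2k})$. By decreasing $\gamma_k$, we may therefore assume that $n$ is large and that $\#M\le\varepsilon n^{2k}$, where $\varepsilon>0$ is a small constant depending on $k$.

Then $(\#A)^2\ge\#T\ge D/2$, so $\#P=\Omega(n^k)$. Only $O(n^{k-1})$ monomials of degree $k$ are not squarefree. So the set $R$ of squarefree members of $P$ has $\Omega(n^k)$ elements.

Fix $a\in Q$, and draw $b_1,\dots,b_r$ independently and uniformly from $R$. A monomial of degree $2k$ has at most $4^k$ divisors. So with probability $1-O(1/n)-O(\varepsilon)\ge1/2$, the monomials $a,b_1,\dots,b_r$ are pairwise coprime and $b_ib_j\in T$ for all $i\neq j$. In that event, Lemma \ref{lem:star} shows that some $ab_j$ lies in $M$.

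Hence $ab\in M$ for at least $\#R/(2r)$ elements $b\in R$. Summing over $a\in Q$ gives $\#Q\,\#R/(2r)\le4^k\,\#M$.
\end{proof}

Example \ref{ex:sign} attains this bound up to a constant, with $\#Q=\Theta(n^{k-1})$.

\begin{mythm}\label{thm:lower}
For all $n,k\ge1$,
\[
\delta(n,k)\ge\max\{N/2,\;N-1/\gamma_k\}.
\]
\end{mythm}
\begin{proof}
Take the splitting of Corollary \ref{cor:split}. Since $\#Q\le N/2$, we have $\#M\ge N/2$. If $\#Q\le1/\gamma_k$, then $\#M\ge N-1/\gamma_k$. Otherwise Theorem \ref{thm:small} gives $\#M\ge N$.
\end{proof}

For fixed $n$ and $k\to\infty$ we have $N/D\to2^{-n}$. Together with Example \ref{ex:sign}, this gives $\delta(n,k)=\Theta_n(k^n)$, so a positive proportion of all monomials must be missing. The theorem also shows that the measure zero result of \cite{LX} survives a free choice of coordinates.

\begin{mycor}
Let $k\ge4$ and $n\ge1$. The forms of degree $2k$ that become block SOS decomposable after some invertible linear change of variables have measure zero.
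\end{mycor}
\begin{proof}
Diagonal changes of variables preserve each $\Rx_T$. So these forms lie in a semialgebraic set of dimension at most $D-N/2+n(n+1)$. Now $N\ge\binom{n+4}{4}>2n(n+1)$, because $(n+2)(n+3)(n+4)>48n$.
\end{proof}

\section{Block SOS Decomposable Polynomials Can Be Almost Full}\label{sec:full}

By Theorem \ref{thm:small}, a support with $\#M=O(N)$ can only split off a bounded number of monomials. Our constructions split off one.

\begin{mylem}\label{lem:isolate}
Let $a\in\Lambda(k)$ and $\emptyset\ne P\subseteq\Lambda(k)\setminus\{a\}$. Assume that
\begin{enumerate}
\item $\operatorname{conv}(P\cup\{a\})$ contains no lattice point outside $P\cup\{a\}$;
\item $a$ divides no element of $PP$.
\end{enumerate}
Then $T=PP\cup\{a^2\}$ is block SOS decomposable.
\end{mylem}
\begin{proof}
The set $T$ is the support of $f_1=a^2+(\sum_{b\in P}b)^2$. Let $f=\sum_jq_j^2\in K_T$. By the Newton polytope theorem and (1), we have $q_j=\lambda_ja+p_j$ with $\lambda_j\in\mathbb R$ and $p_j\in\Rx_P$. So
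\[
f=\Big(\sum_j\lambda_j^2\Big)a^2+2a\sum_j\lambda_jp_j+\sum_jp_j^2 .
\]
By (2), the monomials of the middle term lie outside $T$, while the other two terms are supported in $T$. So the middle term is zero, and $\{P,\{a\}\}$ is a block SOS support. It is proper, since $f_1$ lies in neither $\Sigma(P)$ nor $\Sigma(\{a\})$.
\end{proof}

We declare a bounded number of variables \emph{special} and call the others \emph{ordinary}. For $1\le t\le k$, let $P_t$ be the set of monomials of degree $k$ that contain at least $t$ distinct ordinary variables. For a monomial $m$, put
\[
\sigma(m)=\sum_{w\text{ ordinary}}\min(\deg_wm,2).
\]

\begin{mylem}\label{lem:deal}
If $m\in\Lambda(2k)$ and $\sigma(m)\ge2t$, then $m\in P_tP_t$.
\end{mylem}
\begin{proof}
The monomial $m$ has a divisor of degree $2t$ in the ordinary variables whose exponents are at most $2$. List its linear factors with equal ones adjacent, and deal them alternately into two piles. Each pile receives $t$ distinct variables. Then share the remaining $2k-2t$ factors of $m$ equally between the piles.
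\end{proof}

\begin{mythm}\label{thm:odd}
Let $\ell$ be the least odd integer with $\ell\ge k$. Then
\[
\delta(n,k)\le\binom n\ell+O(n^{\ell-1}).
\]
In particular, $\delta(n,k)=n^k/k!+O(n^{k-1})$ for odd $k$.
\end{mythm}
\begin{proof}
Let $x_0$ be the only special variable. Put $t=\lfloor k/2\rfloor+1$, so that $\ell=2t-1$, and assume $n\ge t$. Take $a=x_0^k$ and $P=P_t$.

A convex combination that gives positive weight to an element of $P$ contains all the variables of that element. If it is a lattice point, it therefore lies in $P$. This is condition (1) of Lemma \ref{lem:isolate}. Condition (2) holds because elements of $PP$ have degree at most $2(k-t)<k$ in $x_0$.

By Lemma \ref{lem:deal}, every $m\in M$ has $\sigma(m)\le\ell$. Either $m$ contains fewer than $\ell$ ordinary variables, which leaves $O(n^{\ell-1})$ choices, or $m$ is $x_0^{2k-\ell}$ times a product of $\ell$ distinct ordinary variables. This proves the upper bound. For odd $k$, it matches Theorem \ref{thm:lower}.
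\end{proof}

For example, the theorem gives block SOS decomposable sextics that miss only $n^3/6+O(n^2)$ terms. The sign symmetry of Example \ref{ex:sign} removes about $n^5/120$.

For even $k$ this construction loses a factor of $n$, because it misses the products of $x_0^{k-1}$ with $k+1$ distinct variables. With more special variables, the loss can be avoided when $k\ge6$.

\begin{mythm}\label{thm:even}
If $k\ge6$ is even, then $\delta(n,k)=\Theta(n^k)$.
\end{mythm}
\begin{proof}
The lower bound is Theorem \ref{thm:lower}. Write $k=2h$, so $h\ge3$, and let $n$ be large. Let $x_1,\dots,x_k$ be special, and put $a=x_1\cdots x_k$. Take $P=P_{h+1}\cup P'\cup P''$, where
\begin{itemize}
\item $P'$ consists of the products of $h$ distinct ordinary variables with a monomial of degree $h$ in $x_2,\dots,x_k$;
\item $P''$ consists of the products of $h-1$ distinct ordinary variables with some $x_1^hx_j$, $1\le j\le k$.
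\end{itemize}

We check condition (1) of Lemma \ref{lem:isolate}. Let a lattice point $b$ be a convex combination of $P\cup\{a\}$. If $a$ has positive weight, then $a$ divides $b$, so $b=a$. If an element of $P_{h+1}$ has positive weight, then $b\in P_{h+1}$.

Otherwise only $P'\cup P''$ is used. Then the ordinary part of $b$ is squarefree, and its degree is an integer between $h-1$ and $h$. If this degree is $h$, only $P'$ is used, so $b$ is free of $x_1$ and $b\in P'$. If it is $h-1$, only $P''$ is used, so $x_1^h$ divides $b$ and $b\in P''$.

We check condition (2). Elements of $P_{h+1}\cup P''$ contain at most $h-1$ distinct special variables, since $h\ge3$. Elements of $P'$ contain at most $h$, and never $x_1$. So no product of two elements of $P$ contains all $2h$ special variables.

It remains to show that $PP$ contains every $m\in\Lambda(2k)$ with at least $k+1$ distinct ordinary variables, since there are only $O(n^k)$ other monomials. If $\sigma(m)\ge k+2$, this follows from Lemma \ref{lem:deal}. Otherwise $m$ is the product of $k+1$ distinct ordinary variables and a special monomial $u$ of degree $2h-1$.

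If $\deg_{x_1}u\le h-1$, then $u$ has degree at least $h$ in $x_2,\dots,x_k$, so $m$ has a divisor in $P'$. If $\deg_{x_1}u\ge h$, then $m$ has a divisor in $P''$. In both cases the cofactor lies in $P_{h+1}$.
\end{proof}

\section{Sign Symmetry Is Asymptotically Optimal for Quartics}\label{sec:quartic}

For $k=2$, the lower bound of Theorem \ref{thm:lower} does not have the right order. Fix $\eta>0$. Throughout this section we assume that $k=2$, that $n$ is large in terms of $\eta$, and that $A=P\sqcup Q$ is a splitting with
\begin{equation}\label{eq:few}
\#M\le(1/6-\eta)\,n^3 .
\end{equation}
We derive a contradiction. Implied constants may depend on $\eta$. An \emph{edge} is a product of two distinct variables.

\begin{mylem}\label{lem:select}
Let $x,x'$ be variables, possibly equal. There are variables $w_j,w_j'$ and edges $c_j,c_j'$ $(j=1,2)$, involving twelve distinct variables other than $x$ and $x'$, such that, with $b_j=w_jw_j'$,
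\begin{gather*}
xw_j,\ x'w_j',\ c_j,\ c_j'\in A,\qquad b_j\in P,\\
xw_jc_j,\ x'w_j'c_j',\ c_jc_j',\ b_1b_2\in T .
\end{gather*}
\end{mylem}
\begin{proof}
Let $d_z$ be the number of inactive edges containing the variable $z$. Any three of them span a squarefree quartic monomial outside $AA$, hence in $M$. So $\sum_z\binom{d_z}{3}\le4\,\#M=O(n^3)$. By H\"older's inequality, $\sum_zd_z=O(n^{5/3})$. Theorem \ref{thm:small} gives $\#Q=O(n)$. Hence only $o(n^2)$ edges lie outside $P$.

Let $F_x$ be the set of pairs $(w,c)$, with $w$ a variable and $c$ an edge, such that $xw,c\in A$ and $xwc$ is a squarefree element of $T$. Since $T\subseteq AA$, every squarefree element of $T$ containing $x$ arises in this way. By \eqref{eq:few},
\[
\#F_x\ge\binom n3-\#M\ge\eta n^3/2 .
\]

Draw $(w_j,c_j)\in F_x$ and $(w_j',c_j')\in F_{x'}$ independently and uniformly. The conditions still to be met are that the variables are distinct, that $b_j\in P$, and that $c_jc_j',b_1b_2\in T$. If the four pairs were drawn from all $O(n^3)$ pairs of a variable and an edge, these conditions would fail with probability $o(1)$. Conditioning on membership in $F_x$ and $F_{x'}$ multiplies this probability by $O(1)$.
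\end{proof}

\begin{mylem}\label{lem:noedge}
The block $Q$ contains no edge.
\end{mylem}
\begin{proof}
Suppose that $a=xx'\in Q$ is an edge, and apply Lemma \ref{lem:select}. Let $C_j=\{xw_j,\,c_j,\,x'w_j',\,c_j'\}$. Give its four elements the signs $s=+1,+1,-1,-1$, in this order. Define $y$ on quartic monomials by
\begin{gather*}
y(u^2)=1\quad(u\in\Lambda(2)),\qquad y(b_1b_2)=-1,\\
y(uu')=s(u)s(u')\quad(u,u'\in C_j,\ u\neq u',\ j=1,2),
\end{gather*}
and by $y=0$ elsewhere. Thus $y$ is nonzero on exactly thirteen monomials that are not squares, and these are squarefree.

Apart from $a,b_1,b_2$ and the members of $C_1\cup C_2$, each edge divides at most one of the thirteen. Note also that $ab_j=(xw_j)(x'w_j')$. So the moment matrix of $y$ on $\Lambda(2)$ is a direct sum of
\begin{itemize}
\item an all-ones matrix on the squares of the variables;
\item the matrices $ss^{\rm T}$ on $C_1$ and on $C_2$;
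\item matrices of order at most $2$, with unit diagonal and entries $\pm1$;
\item the matrix on $\{a,b_1,b_2\}$ with diagonal $1$ and other entries $-1$.
\end{itemize}
Only the last one fails to be positive semidefinite, and its proper principal submatrices are positive semidefinite. Since $a\in Q$ and $b_j\in P$, the functional $y$ is PSD on both blocks.

Apply Lemma \ref{lem:vectors} with $\beta=1$. Vectors of norm at most $1$ with inner product $1$ are equal. So $v_{xw_j}=v_{c_j}$ and $v_{x'w_j'}=v_{c_j'}$. Hence
\[
\langle v_a,v_{b_j}\rangle=\langle v_{xw_j},v_{x'w_j'}\rangle=\langle v_{c_j},v_{c_j'}\rangle=-1 .
\]
Also $\langle v_{b_1},v_{b_2}\rangle=-1$. Therefore $|v_a+v_{b_1}+v_{b_2}|^2\le3-6<0$, which is absurd.
\end{proof}

\begin{mythm}\label{thm:quartic}
We have $\delta(n,2)=n^3/6+o(n^3)$.
\end{mythm}
\begin{proof}
The upper bound is Example \ref{ex:sign}. By Corollary \ref{cor:split}, it suffices to show that no splitting satisfies \eqref{eq:few}. By Lemma \ref{lem:noedge}, the block $Q$ consists of squares of variables. Pick $x^2\in Q$, and apply Lemma \ref{lem:select} with $x'=x$.

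Let $p_j\in\{0,1\}^{n+1}$ have coordinate $1$ exactly at $x$ and at the six variables of $w_jw_j'c_jc_j'$. For a quartic monomial $m$, put
\[
y(m)=\begin{cases}1&\text{if } m\in QQ,\\ m(p_1)+m(p_2)&\text{otherwise.}\end{cases}
\]
The only monomial with $m(p_1)+m(p_2)>1$ is $x^4\in QQ$. So $y\le1$ on all monomials.

On $Q$, the moment matrix of $y$ is the all-ones matrix. To treat $P$, let $z^2,z'^2\in Q$ be distinct. Then $z^4\notin PP$, and $z^2z'^2$ can occur in the moment matrix on $P$ only as the diagonal entry at $zz'$. So this matrix arises from the moment matrix of $m\mapsto m(p_1)+m(p_2)$ by raising some diagonal entries. Thus $y$ is PSD on both blocks.

Apply Lemma \ref{lem:vectors} with $\beta=1$. Since $y$ equals $1$ on $xw_jc_j$, on $c_jc_j'$ and on $xw_j'c_j'$, the vectors $v_{xw_j},v_{c_j},v_{c_j'},v_{xw_j'}$ are one unit vector. Hence
\[
\langle v_{x^2},v_{b_j}\rangle=\langle v_{xw_j},v_{xw_j'}\rangle=1\qquad(j=1,2).
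\]
So $v_{b_1}=v_{x^2}=v_{b_2}$ is a unit vector. But $\langle v_{b_1},v_{b_2}\rangle=y(b_1b_2)=0$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:end}

We have replaced the measure zero theorem of \cite{LX} by estimates of the codimension. In every degree other than $4$ and $8$, the densest block SOS decomposable supports miss $\Theta(N)$ of the $D$ monomials. For odd $k$ they miss $(1+o(1))N$, which is asymptotically one term for each row of the Gram matrix. For quartics they miss $(1+o(1))n^3/6$, as a sign symmetry does. The densest supports gain little from their blocks: by Theorem \ref{thm:small}, splitting off $s$ active monomials from a larger block costs $\Omega(sN)$ terms.

Two asymptotic questions in $n$ remain open. For even $k\ge6$ we have not found the leading constant. For $k=4$, Theorems \ref{thm:lower} and \ref{thm:odd} give only
\[
n^4/24-O(1)\le\delta(n,4)\le n^5/120+O(n^4).
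\]
The construction of Theorem \ref{thm:even} fails there, because $x_1^2x_2$ and $x_3x_4$ together contain all four special variables. We do not know whether octics are a second exception.

\end{document}
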